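\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}

\begin{document}

\title[Convergence rates of the VESD under four moments]{Convergence rates of the eigenvector empirical spectral distribution for general populations under four moments}
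\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be an $M\times N$ matrix whose entries are independent, with mean zero, variance $N^{-1}$ and fourth moments $O(N^{-2})$, and let $\Sigma$ be any positive-definite matrix. We bound the Kolmogorov distance from the eigenvector empirical spectral distribution (VESD) of $\Sigma^{1/2}XX^*\Sigma^{1/2}$, or of $X^*\Sigma X$, to its Mar\v cenko--Pastur approximation. The distance is $O(\Delta\log^2(M+N))$ for the expected VESD, and its mean is $O(\sqrt\Delta\log^2(M+N))$ for the VESD itself. The deterministic parameter $\Delta$ is the largest classical overlap of the test vector with a sample eigenvector, multiplied by an effective condition number of $\Sigma$. Under the spectral assumptions of Xi, Yang and Yin, $\Delta=O(N^{-1})$. Their rate $N^{-1+\epsilon}$, proved for diagonal $\Sigma$ and six moments, thus becomes $N^{-1}\log^2N$ for non-diagonal $\Sigma$ and four moments, and the number four cannot be lowered. For $X^*\Sigma X$ we also have $\Delta=O(N^{-1})$ whenever $\Sigma$ has bounded condition number, which allows any $M$, a hard edge, cusps and outliers.
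\end{abstract}

\maketitle

\section{Introduction and main results}

Much of multivariate analysis is based on the eigenvalues and eigenvectors of a sample covariance matrix. When the dimension $M$ is not small compared with the sample size $N$, they are far from their population counterparts, and inference relies on deterministic approximations from random matrix theory. One then needs to know how accurate these approximations are for correlated and heavy-tailed data.

Throughout, $X=(x_{ij})$ is an $M\times N$ matrix with independent real or complex entries, not necessarily identically distributed, such that
\begin{equation}\label{mom}
\E x_{ij}=0,\qquad \E|x_{ij}|^2=N^{-1},\qquad \E|x_{ij}|^4\le C_0N^{-2}.
\end{equation}
The population covariance $\Sigma$ is a deterministic positive-definite matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_M>0$. Put $Y=\Sigma^{1/2}X$, $Q_1=YY^*$ and $Q_2=Y^*Y$. For deterministic unit vectors $\bu\in\C^M$ and $\bv\in\C^N$, the \emph{eigenvector empirical spectral distributions} (VESD) are
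\[
F_{Q_1,\bu}(x)=\langle\bu,\mathbf 1_{(-\infty,x]}(Q_1)\bu\rangle,\qquad
F_{Q_2,\bv}(x)=\langle\bv,\mathbf 1_{(-\infty,x]}(Q_2)\bv\rangle .
\]
Distribution functions are compared in the Kolmogorov distance $\|F-F'\|=\sup_x|F(x)-F'(x)|$.

The eigenvalues of $Q_2$ follow the deformed Mar\v cenko--Pastur (MP) law \cite{MP}. The VESD also records the eigenvectors. Silverstein \cite{S} and Bai, Miao and Pan \cite{BMP} used it to compare the eigenvector matrix with a Haar matrix. For $\Sigma=I$, $M<N$ and i.i.d.\ entries with ten moments, Xia, Qin and Bai \cite{XQB} obtained the rate $N^{-1/2}$ for the expected VESD. Xi, Yang and Yin \cite[Theorem 1.5 and Corollary 1.6]{XYY} improved it to $N^{-1+\epsilon}$ under six moments, and obtained the almost sure rate $N^{-1/2+\epsilon}$ for the VESD under eight. They assume that $\Sigma$ is diagonal and bounded, that $M/N$ stays away from $0$, $1$ and $\infty$, and that all edges and bulk components of the MP law are regular. They outline an extension to non-diagonal $\Sigma$ when all moments are finite. They leave open the case $M/N\to1$ and the non-diagonal case under weak moment assumptions \cite[Remarks 1.8 and 1.9]{XYY}.

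For non-diagonal $\Sigma$, Knowles and Yin \cite{KY} proved anisotropic local laws on regular spectral domains. These have been extended to heavier tails \cite{Y19} and to columns with dependent coordinates \cite{FMPW,MM}. Yang \cite{Y20} proved central limit theorems for the VESD under regularity and more than eight moments. These results describe the fluctuations of the VESD, which have order $N^{-1/2}$. For the much smaller bias, the best bound known to us for non-scalar $\Sigma$ is that of \cite{XYY}.

We bound both the bias and the fluctuations under \eqref{mom} alone, in terms of one explicit parameter. The bounds settle the non-diagonal case with the optimal number of moments, and they give the same rates for many populations that are not regular.

\subsection{Main results}

The deformed MP law $F_{2c}$ is the distribution on $[0,\infty)$ whose Stieltjes transform $m_{2c}$ solves the first equation below. The second equation defines a positive matrix-valued measure $\mathbf F_{1c}$ on $[0,\infty)$ of total mass $I$:
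\begin{equation}\label{MP}
\frac1{m_{2c}(z)}=-z+\frac1N\sum_{i=1}^M\frac{\sigma_i}{1+m_{2c}(z)\sigma_i},\qquad
\int\frac{d\mathbf F_{1c}(x)}{x-z}=-\frac1z\big(1+m_{2c}(z)\Sigma\big)^{-1}.
\end{equation}
Put $F_{1c,\bu}=\langle\bu,\mathbf F_{1c}\bu\rangle$. By \cite{SC}, $F_{2c}$ has compact support, $F_{2c}(0)=(1-M/N)_+$, and $m_{2c}$ extends continuously from $\C_+$ to $\mathbb R\setminus\{0\}$. In particular $F_{2c}$ has a continuous density on $(0,\infty)$. Expanding \eqref{MP} at infinity shows that $F_{1c,\bu}$ has mean $\langle\bu,\Sigma\bu\rangle$ and that $F_{2c}$ has mean $\bar\sigma:=N^{-1}\Tr\Sigma$.

\begin{defn}[Overlap and effective condition number]
Let
\[
d\nu_0=\Tr d\mathbf F_{1c},\qquad d\nu_1=\Tr(\Sigma\,d\mathbf F_{1c}),\qquad s(x)=\min\{\sigma_1,\,x+\bar\sigma\}.
\]
We denote by $\theta(\bu)$ and $\varkappa$ the smallest numbers such that, as measures on $[0,\infty)$,
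\[
dF_{1c,\bu}\le\theta(\bu)\,d\nu_0,\qquad s\,d\nu_0\le\varkappa\,d\nu_1 .
\]
\end{defn}

Both numbers can be computed from $m_{2c}$. Indeed, \eqref{MP} gives
\begin{equation}\label{nu}
d\nu_0=N\,dF_{2c}+(M-N)\delta_0,\qquad \frac1N\int\frac{d\nu_1(x)}{x-z}=-1-\frac1{zm_{2c}(z)}.
\end{equation}
Hence, at every $x>0$ where $F_{2c}$ has positive density,
\begin{equation}\label{ratio}
\frac{dF_{1c,\bu}}{d\nu_0}(x)=\frac{\|\Sigma^{1/2}(1+m_{2c}(x)\Sigma)^{-1}\bu\|^2}{Nx},\qquad
\frac{d\nu_0}{d\nu_1}(x)=x|m_{2c}(x)|^2 .
\end{equation}
The first ratio is the Ledoit--P\'ech\'e prediction \cite{LP} for the squared overlap of $\bu$ with a sample eigenvector of eigenvalue $x$. The next lemma is proved in Appendix \ref{app}.

\begin{lem}[Size of the parameters]\label{param}
(i) We always have $M^{-1}\le\theta(\bu)\le1$ and
\[
1\le\varkappa\le\min\big\{\sigma_1/\sigma_M,\ (1+\sqrt{M/N})^2+\bar\sigma/\sigma_M\big\}.
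\]
(ii) If $\bu$ lies in a sum of eigenspaces of $\Sigma$, each of dimension at least $r$, then $\theta(\bu)\le1/r$.

\noindent (iii) Suppose that $\tau\le N/M\le\tau^{-1}$, $|N/M-1|\ge\tau$, $\sigma_1\le\tau^{-1}$, and that every $x>0$ in the support of $F_{2c}$ satisfies $x\ge\tau$ and $\min_i|1+m_{2c}(x)\sigma_i|\ge\tau$. Then $\varkappa\le C_\tau$, and $\theta(\bu)\le C_\tau/N$ for all $\bu$.
\end{lem}

The hypotheses of (iii) involve only $M$, $N$ and the eigenvalues of $\Sigma$. With a smaller $\tau$, they follow from the regularity assumptions of \cite{XYY}; see \cite[Appendix A]{KY}.

We treat $Q_1$ and $Q_2$ together by letting $(F,F_c,\Delta)$ denote either of the triples
\begin{equation}\label{triple}
\big(F_{Q_1,\bu},\ F_{1c,\bu},\ \varkappa\,\theta(\bu)\big),\qquad \big(F_{Q_2,\bv},\ F_{2c},\ \varkappa/N\big).
\end{equation}
We write $n=M+N$, $\ell=\log n$ and $\Omega_q=\{\max_{i,j}|x_{ij}|\le q\}$.

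\begin{thm}\label{main}
Assume \eqref{mom}. There is a constant $C$, depending only on $C_0$, such that for all $M,N\ge1$, all positive-definite $\Sigma$ and all deterministic unit vectors $\bu,\bv$,
\begin{align}
\|\E F-F_c\|&\le C\ell^2\Delta,\label{T1}\\
\E\|F-F_c\|&\le C\ell^2\sqrt\Delta.\label{T2}
\end{align}
Moreover, for all $\epsilon,D>0$ there is $C'=C'(C_0,\epsilon,D)$ such that for every $q\ge N^{-1/2}$,
\begin{equation}\label{T3}
\PP\Big(\Omega_q\cap\big\{\|F-F_c\|>n^\epsilon(\sqrt\Delta+Nq^2\Delta)\big\}\Big)\le C'n^{-D}.
\end{equation}
\end{thm}

\begin{cor}\label{cor}
Assume \eqref{mom} and fix $\tau>0$. The bounds
\[
\|\E F-F_c\|\le C\ell^2N^{-1},\qquad \E\|F-F_c\|\le C\ell^2N^{-1/2}
\]
hold with $C=C(C_0,\tau)$ in each of the following cases:
\begin{itemize}
\item[(a)] for $Q_1$ and $Q_2$ and all test vectors, under the hypotheses of Lemma \ref{param}(iii);
\item[(b)] for $Q_2$ and all $\bv$, if $\sigma_1\le\sigma_M/\tau$, or if $M\le N/\tau$ and $\Tr\Sigma\le N\sigma_M/\tau$;
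\item[(c)] for $Q_1$ under either hypothesis of (b), if $\bu$ lies in a sum of eigenspaces of $\Sigma$, each of dimension at least $\tau N$.
\end{itemize}
Suppose in addition that $M=M(N)\le N/\tau$, and that the matrices $\sqrt NX$ are the upper left corners of one infinite array whose entries $\xi$ satisfy $\PP(|\xi|>t)\le C_0t^{-8}$ for all $t>0$. Then for every $\epsilon>0$, almost surely $\|F-F_c\|\le N^{-1/2+\epsilon}$ for all large $N$.
\end{cor}

\begin{proof}[Proof of Corollary \ref{cor}]
In each case Lemma \ref{param} gives $\Delta\le C/N$, and \eqref{T1} and \eqref{T2} apply. For the last claim take $q=N^{-1/4+\epsilon/4}$. The probability that $\Omega_q$ fails for some $N\in[2^j,2^{j+1})$ is at most $C4^j2^{-j(2+2\epsilon)}$, which is summable in $j$. Now use \eqref{T3} with $\epsilon/4$ in place of $\epsilon$ and $D=2$, and the Borel--Cantelli lemma.
\end{proof}

\begin{rem}
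Case (a) removes the diagonality assumption of \cite{XYY}, and replaces $N^\epsilon$ by $\log^2N$ and six moments by four in the bound for the expected VESD. When $\Delta=O(N^{-1})$ and $M=O(N)$, \eqref{T3} gives their rate $N^\epsilon(N^{-1/2}+q^2)$ for bounded entries. They allow tiny errors in the first two moments in order to truncate the entries. We keep the exact normalization \eqref{mom}, since \eqref{T3} already contains the truncation. We do not claim that the logarithms or the factor $\varkappa$ are necessary.
\end{rem}

\begin{rem}
The proof inserts the columns of $Y$ one at a time in place of a deterministic multiple of $\Sigma$. This kind of interpolation is not new. It is a discrete form of the method of characteristics \cite{vSW,MM}, and Cheng and Montanari \cite{CM} used such a martingale at negative spectral parameters. The closest local argument we know is that of Ma, Yu and Zhou \cite{MYZ}, who adapt a resampling method of Henheik and Knowles to a regular edge, assuming high-probability concentration of quadratic forms. What we add is an estimate of the bias along the interpolation that needs no regularity and only four moments.
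\end{rem}

Section \ref{sec2} contains examples and lower bounds. Section \ref{sec3} derives Theorem \ref{main} from a local law, Theorem \ref{local}, which is proved in Section \ref{sec4}. The auxiliary lemmas are proved in Appendix \ref{app}.

\section{Examples and lower bounds}\label{sec2}

\subsection{Populations that are not regular}
Let $M\asymp N$, and let $\Sigma$ have eigenvalues $1$ and $\sigma\in[1,\tau^{-1}]$, each with multiplicity $M/2$. Corollary \ref{cor} applies to both matrices and all test vectors, uniformly in $\sigma$. This includes the hard edge $M=N$, and the parameters at which two components of the support merge into a cusp.

Next let $M\asymp N$ and $\Sigma=I+AA^*$, where $A$ has rank at most $M/2$ and $\Tr AA^*=O(N)$. The spikes may be critical, or as large as a multiple of $N$. Corollary \ref{cor} applies to $Q_2$ for all $\bv$, and to $Q_1$ for all $\bu$ orthogonal to the range of $A$. Some restriction on $\bu$ is needed. Indeed, $\|F-F_c\|$ is at least half of every jump of $F$ on $(0,\infty)$, and in the direction of a supercritical spike there is a jump of order one \cite{Paul}.

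\subsection{Lower bounds}
\emph{The powers of $\Delta$ are optimal.} Take real Gaussian entries, $\Sigma=I$, $F=F_{Q_1,\bu}$ and any large $M\le N$, so that $\Delta=1/M$. The variable $t=(x-1)\sqrt{N/M}$ has second moment $1+1/M$ under $\E F$. Under $F_c$ it has second moment $1$ and is supported in $[-2,3]$. By Gaussian concentration of the extreme singular values, $\int_{|t|>C}t^2\,d\E F\le e^{-cM}$ for a large constant $C$. Integration by parts gives $\|\E F-F_c\|\ge c/M$. Also, given the eigenvalues, the value of $F$ at a median eigenvalue is a beta variable with density at most $C\sqrt M$. Hence $\E\|F-F_c\|\ge c/\sqrt M$.

\emph{Four moments are needed.} Fix $2<a<4$, and take $M=N$, $\Sigma=I$ and $F=F_{Q_1,\be_1}$. Let the entries be symmetric signs times $N^{-1/2}$, except in the first row. There, let $x_{1j}$ be a symmetric sign times $3$ with probability $N^{-a/2}$, and otherwise a symmetric sign times the constant that makes the variance $N^{-1}$. The $a$-th moments of $\sqrt Nx_{ij}$ are bounded. With probability at least $cN^{1-a/2}$, exactly one entry has modulus $3$ and $\|Q_1\|\le C$. On this event $\int x\,dF\ge9$, so $1-F(4)\ge5/C$. Since $F_c(4)=1$, we get $\|\E F-F_c\|\ge cN^{1-a/2}$.

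\section{Proof of Theorem \ref{main}}\label{sec3}

From now on, $c$ and $C$ depend only on $C_0$ and, where these occur, on $\epsilon$ and $D$. By scaling we assume $\sigma_1=1$. Since $\Delta\ge1/n$, we may assume that $n$ is large.

\subsection{Anisotropic local Mar\v cenko--Pastur law}

The \emph{symmetrization} of a measure on $[0,\infty)$ is obtained by sending half of the mass at $x$ to each of $\pm\sqrt x$. Let $\mu$, $\mu_c$ and $\tilde\nu$ be the symmetrizations of $dF$, $dF_c$ and $\nu_1$. For $w=E+\ii\eta\in\C_+$ put $m=wm_{2c}(w^2)$, which is the Stieltjes transform of the symmetrization of $dF_{2c}$. Let
\[
G=\begin{pmatrix}-w&Y\\Y^*&-w\end{pmatrix}^{-1},\qquad
\Pi=\begin{pmatrix}-(w+m\Sigma)^{-1}&0\\0&mI_N\end{pmatrix}.
\]
The diagonal blocks of $G$ are $w(Q_1-w^2)^{-1}$ and $w(Q_2-w^2)^{-1}$. Thus, with $\ba=(\bu,0)$ or $\ba=(0,\bv)$ according to the choice in \eqref{triple}, the Stieltjes transforms of $\mu$ and $\mu_c$ are $g=\langle\ba,G\ba\rangle$ and $g_c=\langle\ba,\Pi\ba\rangle$. Equation \eqref{MP} becomes
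\begin{equation}\label{MPs}
-\frac1m=w-\frac1N\Tr\Sigma(w+m\Sigma)^{-1}=w+\frac1N\int\frac{d\tilde\nu(x)}{x-w}.
\end{equation}
Let $C_1\ge1$ be the constant of Lemma \ref{lower} below. Our control parameters are
\begin{equation}\label{control}
y=\Im\Big(-\frac1m\Big)=\eta+\frac\eta N\int\frac{d\tilde\nu(x)}{|x-w|^2},\qquad
K=\frac{N\eta y}{2C_1s(|w|^2)},\qquad h=\eta\Im g_c\le1 .
\end{equation}
In a regular bulk, $K\asymp N\eta$ and $h=O(\eta)$.

\begin{thm}[Local MP law]\label{local}
Assume \eqref{mom}. For every $D>0$ there is $C$ such that, for all $w\in\C_+$ with $K\ge C\ell^2$ and all $t>0$,
\begin{align}
\eta|\E g-g_c|&\le C\frac{\ell h}K+Cn^{-D},\label{L1}\\
\E\big(\eta|g-g_c|-t\big)_+&\le C\frac{\ell h}K\Big(1+\frac ht\Big)+Cn^{-D}.\label{L2}
\end{align}
If $\epsilon>0$ is fixed, $q\ge N^{-1/2}$ and $K\ge n^\epsilon Nq^2$, then
\begin{equation}\label{L3}
\PP\Big(\Omega_q\cap\big\{\eta|g-g_c|>n^\epsilon h\,(K^{-1/2}+Nq^2/K)\big\}\Big)\le Cn^{-D}.
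\end{equation}
\end{thm}

To use this theorem we compare $h$ with $K$. We call the case of $Q_2$ with $M<N$ \emph{exceptional}, because $\mu_c$ then has an atom at $0$ and $\tilde\nu$ does not. In that case let $E_0$ be the infimum of the positive part of the support of $\mu_c$. Otherwise let $E_0=0$.

\begin{lem}\label{hK}
If $|w|\ge E_0$, then $h\le C\Delta K$.
\end{lem}

\begin{proof}
By the definition of $\Delta$ and \eqref{nu},
\begin{equation}\label{dom}
s(x^2)\,d\mu_c(x)\le\Delta\,d\tilde\nu(x),
\end{equation}
except at $x=0$ in the exceptional case. Recall that $h=\eta^2\int|x-w|^{-2}d\mu_c(x)$.

Suppose first that $s(|w|^2)>2s(0)$. Then $s(0)=\bar\sigma<|w|^2$, so $s(|w|^2)\le2|w|^2$. For $|x|\ge|w|/2$ we have $s(x^2)\ge s(|w|^2)/4$, so by \eqref{dom} this region contributes at most $C\Delta K$ to $h$. The rest contributes at most $4\eta^2/|w|^2\le CK/N$. Finally, $\Delta\ge1/N$ here. This is clear for $Q_2$, and for $Q_1$ integration of \eqref{dom} gives $\bar\sigma\le\Delta\Tr\Sigma$.

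Now suppose that $s(|w|^2)\le2s(0)$. Then $s(x^2)\ge s(|w|^2)/2$ for all $x$, and \eqref{dom} proves the claim unless we are in the exceptional case. In that case $g_c=m$ and $h/K=2C_1s(|w|^2)|m|^2/N$. So it suffices to prove $|m|\le5\Lambda$, where $\Lambda^2=\varkappa/s(0)$.

Let $\pi_0=1-M/N$. At each point $x\ne0$ of the support of $\mu_c$, we have $|m(x)|\le\Lambda$ by \eqref{ratio}, and $|xm(x)|\ge1-\sqrt{M/N}\ge\pi_0/2$ by \eqref{zm}. Hence $E_0\ge\pi_0/(2\Lambda)$. The function $m(w)+\pi_0/w$ is the Stieltjes transform of $\mu_c-\pi_0\delta_0$. It vanishes at infinity, and its boundary values on the support of that measure have modulus at most $3\Lambda$. By the maximum principle it is bounded by $3\Lambda$ everywhere. Thus $|m|\le5\Lambda$ for $|w|\ge E_0$.
\end{proof}

\subsection{Convergence rate of the VESD}

Let $E_1=\max\{E_0,n^{-2}\}$. We have $E_1\le1$, because for $M<N$ the probability measure $\nu_0/M$ has no atom at $0$ and has mean at most $1$. Given $1\le K_*\le n$, put
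\[
\mathbf D=\{E+\ii\eta:\ E_1\le E\le n,\ n^{-3}\le\eta\le n^2,\ K\ge K_*\},\qquad \Xi=\sup_{\mathbf D}\eta|g-g_c| .
\]
The next lemma is deterministic. It holds for any distribution function $F$ on $[0,\infty)$ and the associated $\mu$ and $g$, and in particular for $\E F$.

\begin{lem}\label{smooth}
We have
\[
\|F-F_c\|\le C\Big(\ell\,\Xi+K_*\Delta+n^{-2}\!\int|x|\,d\mu\Big)+\big(F_c(0)-F(0)\big)_+ .
\]
\end{lem}

\begin{proof}
Since $\nu_1\le\nu_0$, \eqref{ratio} gives $|m(x)|\ge1$ wherever $\tilde\nu$ has positive density. By \eqref{MPs}, this density is therefore at most $N/\pi$. As $s\ge1/N$, \eqref{dom} shows that $\mu_c$ has density at most $n^2\Delta/\pi$ on $\mathbb R\setminus\{0\}$. Consequently,
\begin{equation}\label{small}
F_c(E_1^2)-F_c(0)\le\Delta,\qquad h(E+\ii n^{-3})\le\Delta+n^{-2}\le2\Delta\quad(E\ge E_1).
\end{equation}
The mean of $F_c$ is at most $n$, so also $1-F_c(n^2)\le\Delta$. By monotonicity it now suffices to bound $|F(E^2)-F_c(E^2)|$ for $E\in[E_1,n]$.

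We use Pleijel's inequality \cite{Pl}: for all $\eta>0$,
\[
\Big|\mu((-\infty,E])-\frac12+\frac1\pi\int_\eta^\infty\Re g(E+\ii t)\,dt+\frac\eta\pi\Re g(E+\ii\eta)\Big|\le C\eta\Im g(E+\ii\eta).
\]
It follows by integrating against $\mu$ the elementary bound
\[
\Big|\mathbf 1_{r\le0}-\frac12+\frac{\arctan r}\pi+\frac r{\pi(1+r^2)}\Big|\le\frac C{1+r^2},\qquad r=\frac{x-E}\eta .
\]
Let $\eta_E$ be the smallest $\eta$ for which the segment from $E+\ii\eta$ to $E+\ii n^2$ lies in $\mathbf D$. It exists because $K(E+\ii n^2)\ge n^4/(2C_1)\ge K_*$. Either $\eta_E=n^{-3}$ or $K(E+\ii\eta_E)=K_*$. In both cases $h(E+\ii\eta_E)\le CK_*\Delta$, by \eqref{small} or Lemma \ref{hK}. Apply Pleijel's inequality to $\mu$ and $\mu_c$ at $\eta_E$. Since $F(E^2)=2\mu((-\infty,E])-1$, we get
\[
|F(E^2)-F_c(E^2)|\le C\ell\,\Xi+CK_*\Delta+C\int_{n^2}^\infty|g-g_c|(E+\ii t)\,dt .
\]
For the last integral, use $|g(w)+1/w|\le\eta^{-2}\int|x|\,d\mu$, the same bound for $g_c$, and $\int|x|\,d\mu_c\le\sqrt n$.
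\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For \eqref{T1}, \eqref{T2} and \eqref{T3} we take, respectively,
\[
K_*=C\ell^2,\qquad K_*=C\ell^2\Delta^{-1/2},\qquad K_*=n^{\epsilon/2}Nq^2,
\]
with $C$ large. Each claim is trivial if $K_*\Delta\ge1$, so we may assume $\Delta\le1$ and $K_*\le n$. The term $n^{-2}\int|x|\,d\mu$ has expectation at most $n^{-3/2}\le\Delta$. In the third case it is at most $\Delta$ on $\Omega_q$, because there $\|Y\|^2\le MNq^2\le n^2$. It remains to bound $\Xi$ and the term at zero.

\emph{The bound on $\Xi$ for \eqref{T1}.} We apply Lemma \ref{smooth} to $\E F$. By \eqref{L1} and Lemma \ref{hK}, $\sup_{\mathbf D}\eta|\E g-g_c|\le C\ell\Delta$.

\emph{The bound on $\Xi$ for \eqref{T2}.} Let $\mathbf D'$ be the union of the discs with center $w\in\mathbf D$ and radius $\frac12\Im w$. By Harnack's inequality, $h$ and $K$ change by bounded factors on each disc. So $K\ge cK_*$ and $h\le C\Delta K$ on $\mathbf D'$. The mean value property of $g-g_c$ gives, for every $t>0$,
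\[
\Xi\le Ct+C\int_{\mathbf D'}\big(\eta|g-g_c|-t\big)_+\frac{dE\,d\eta}{\eta^2}.
\]
Since $\int_{\mathbb R}h\,dE=\pi\eta$, we have $\int_{\mathbf D'}h\eta^{-2}\,dE\,d\eta\le C\ell$. Also $\int_{\mathbf D'}\eta^{-2}\,dE\,d\eta\le Cn^5$. Hence \eqref{L2}, with $D=6$ and $t=\ell\sqrt\Delta$, yields
\[
\E\,\Xi\le C\big(t+\ell^2/K_*+\ell^2\Delta/t+n^{-1}\big)\le C\ell\sqrt\Delta .
\]

\emph{The bound on $\Xi$ for \eqref{T3}.} The function $\eta(g-g_c)$ is $Cn^3$-Lipschitz on $\{\eta\ge n^{-3}\}$. Apply \eqref{L3} with $\epsilon/2$ on an $n^{-4}$-net of $\mathbf D$ of polynomial size, and use $hK^{-1/2}\le(h/K)^{1/2}\le C\sqrt\Delta$. On $\Omega_q$, outside an event of probability $Cn^{-D}$, we get $\Xi\le Cn^{\epsilon/2}(\sqrt\Delta+Nq^2\Delta)$.

\emph{The term at zero.} It vanishes if $F_c(0)=0$, so two cases remain. First consider $Q_1$ with $M>N$. As $\eta\downarrow0$, we have $-\ii\eta g(\ii\eta)\to F(0)$, the same holds for $g_c$ and $F_c$, and $K(\ii\eta)$ has a limit. If the limit is at most $K_*$, then Lemma \ref{hK} gives $F_c(0)\le CK_*\Delta$. Otherwise Theorem \ref{local} applies at $w=\ii\eta$ for all small $\eta$. Let $\eta\downarrow0$ in \eqref{L1}, in \eqref{L2} with $t=\ell\sqrt\Delta$, and in \eqref{L3}. Bounded convergence and Fatou's lemma give the same three bounds for $F(0)-F_c(0)$ as we obtained for $\Xi$. This proves the theorem for $Q_1$.

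Finally, consider $Q_2$ with $M<N$. Here $F(0)$ is the squared norm of the projection of $\bv$ on $\ker X$, and $F_c(0)=1-M/N$. These are also the two values at $0$ for the matrix $Q_1$ built from the data $\sqrt{N/M}\,X^*$, the population $I_N$ and the test vector $\bv$. For that model the parameter in \eqref{triple} is $1/N\le\Delta$, while $n$ and the product $Nq^2$ are unchanged. The theorem for $Q_1$ gives the required bounds.
\end{proof}

\section{Proof of Theorem \ref{local}}\label{sec4}

Let $\bx_1,\dots,\bx_N$ be the columns of $\sqrt NX$, let $Y_k$ consist of the first $k$ columns of $Y$, and put $k_0=\lfloor N/2\rfloor$. For a square matrix $B$, write $\Im B=(B-B^*)/(2\ii)$. We begin with estimates for a single column $\bx$. By \eqref{mom}, for deterministic $\bp$ and $B$,
\begin{equation}\label{basic}
\E|\bx^*\bp|^4\le C\|\bp\|^4,\qquad \E|\bx^*B\bx-\Tr B|^2\le C\|B\|_{\HS}^2 .
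\end{equation}
The next three lemmas are proved in Appendix \ref{app}. In the first one, $K$ is any number with $K\ge2$.

\begin{lem}\label{four}
Let $P=\Im B$, and assume $KB^*B\le2P$, $KBB^*\le2P$ and $\Tr P\le2$. Then for every $\bp\in\C^M$,
\begin{equation}\label{four1}
\E\frac{|\bx^*\bp|^2\,|\bx^*B\bx-\Tr B|^2}{1+\bx^*P\bx}\le\frac{C\|\bp\|^2}K .
\end{equation}
If also $\Tr P\ge1/2$, then $\PP(\bx^*P\bx<1/100)\le Ce^{-cK}$.
\end{lem}

\begin{lem}\label{lower}
There is $C_1=C_1(C_0)\ge1$ such that $\Sigma\le C_1(Y_{k_0}Y_{k_0}^*+\bar\sigma)$ with probability at least $1-Ce^{-cN}$.
\end{lem}

\begin{lem}\label{LD}
Fix $\epsilon,D>0$ and let $L\ge1$. For deterministic $\bp$ and $B$, the probability that $\|\bx\|_\infty\le L$ and one of the bounds
\[
|\bx^*\bp|\le n^\epsilon(\|\bp\|+L\|\bp\|_\infty),\qquad |\bx^*B\bx-\Tr B|\le n^\epsilon(\|B\|_{\HS}+L^2\|B\|)
\]
fails is at most $Cn^{-D}$.
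\end{lem}

\subsection{Sketch of the proof}

We pass from $\Pi$ to $G$ in $N$ steps, each of which has mean zero to leading order. The deterministic part that has not yet been replaced supplies a Ward inequality, and this takes the place of a stability analysis of \eqref{MP}. We first control one trace, whose jumps are bounded deterministically. We then control $\langle\ba,G\ba\rangle$ through a convex function of linear growth. The remainder in each step has degree six in the new column. Its denominator, kept as in \eqref{four1}, reduces the number of moments needed to four. For $Q_2$, a third-moment term survives in the bias. We bound it by applying the fluctuation estimate to other test vectors.

\subsection{Resolvent expansion}

Fix $w$ and put $\beta=-my$. Then $\Im\beta^{-1}=1$ and $|\beta|^2=y\Im m\le1$. Let $T=(Ny)^{-1/2}(\Sigma^{1/2},0)$, where the number of zero columns is determined by the context. For $0\le k\le N$ define
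\[
G_k=\begin{pmatrix}-w-\frac{N-k}Nm\Sigma&Y_k\\Y_k^*&-wI_k\end{pmatrix}^{-1},\qquad B_k=TG_kT^*,\qquad K_k=K+(N-k)|\beta|^2 .
\]
Thus $G_N=G$, and $G_0$ is the upper left block of $\Pi$. For $k\ge1$, let $G_k'$ be the inverse of the matrix obtained from $G_k^{-1}$ by deleting the last row and column. It depends only on $\bx_1,\dots,\bx_{k-1}$. Since $(G_k')^{-1}=G_{k-1}^{-1}-\beta T^*T$,
\begin{equation}\label{res}
G_k'-G_{k-1}=\beta G_k'T^*TG_{k-1}=\beta G_{k-1}T^*TG_k' .
\end{equation}
If $s(|w|^2)=\sigma_1$, let $\mathcal E$ be the whole probability space. Otherwise let $\mathcal E$ be the event in Lemma \ref{lower}. Put $\vartheta_k=2$ for $k\le k_0$ and $\vartheta_k=1$ for $k>k_0$.

\begin{lem}[Ward inequality]\label{ward}
We have $\PP(\mathcal E^c)\le Ce^{-cK}$. Let $\mathcal G$ be $G_k$ or $G_k'$, and suppose that $k\le k_0$ or that $\mathcal E$ holds. Then for every $\bb=(\bb_1,\bb_2)$ with $\bb_1\in\C^M$,
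\[
K_k\max\big\{\|T\mathcal G\bb\|^2,\|T\mathcal G^*\bb\|^2\big\}\le\vartheta_k\Im\langle\bb,\mathcal G\bb\rangle+\|\bb_2\|^2\Im m .
\]
In particular, $B=T\mathcal GT^*$ satisfies $K_kB^*B\le\vartheta_k\Im B$, $K_kBB^*\le\vartheta_k\Im B$ and $\|B\|\le2/K_k$.
\end{lem}

\begin{proof}
Since $-\Im\mathcal G^{-1}=\eta+(N-k)|\beta|^2T^*T$,
\begin{equation}\label{wardid}
\Im\langle\bb,\mathcal G\bb\rangle=\eta\|\mathcal G\bb\|^2+(N-k)|\beta|^2\|T\mathcal G\bb\|^2 .
\end{equation}
Write $s=s(|w|^2)$. If $s=\sigma_1$, then $KT^*T\le\eta$ and the claim follows.

Otherwise $s=|w|^2+\bar\sigma$, which is the mean of $|x-w|^2$ under the symmetrization of $dF_{2c}$. Jensen's inequality gives $\eta/s\le\Im m$, and hence $K\le N|\beta|^2/2$. With Lemma \ref{lower}, this bounds $\PP(\mathcal E^c)$. It also gives $K_k\le2(N-k)|\beta|^2$ for $k\le k_0$, which settles these $k$.

Let $k>k_0$ and $(\phi,\chi)=\mathcal G\bb$. Then $Y_j^*\phi=w\chi+\bb_2$, where $j\in\{k-1,k\}$, so $j\ge k_0$. On $\mathcal E$ it follows that
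\[
\|\Sigma^{1/2}\phi\|^2\le C_1\big(\|Y_j^*\phi\|^2+\bar\sigma\|\phi\|^2\big)\le2C_1\big(s\|\mathcal G\bb\|^2+\|\bb_2\|^2\big).
\]
Thus $K\|T\mathcal G\bb\|^2\le\eta\|\mathcal G\bb\|^2+\|\bb_2\|^2\Im m$, and we conclude by \eqref{wardid}. The proof for $\mathcal G^*\bb$ is the same. For the last assertion, take $\bb$ in the range of $T^*$.
\end{proof}

Now let $\ba=(\bu,\bv)$ be any deterministic vector in $\C^{M+N}$. Put $\ba_k=(\bu,v_1,\dots,v_k)$ and
\[
f_k=\langle\ba_k,G_k\ba_k\rangle+m\sum_{j>k}|v_j|^2,\qquad \delta_k=\Tr(B_k-B_0).
\]
Then $f_0=\langle\ba,\Pi\ba\rangle$ and $f_N=\langle\ba,G\ba\rangle$. At step $k$, we write $\E_k$ for the expectation over $\bx=\bx_k$ and abbreviate
\begin{gather*}
B=TG_k'T^*,\qquad \delta'=\Tr(B-B_0),\qquad \zeta=\bx^*B\bx-\Tr B_0,\\
\bp=TG_k'\ba_{k-1},\qquad \br=T(G_k')^*\ba_{k-1},\qquad U=\big(y^{-1/2}\bar v_k-\br^*\bx\big)\big(y^{-1/2}v_k-\bx^*\bp\big).
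\end{gather*}
By \eqref{MPs}, $\Tr B_0=\beta^{-1}-w/y$. Hence $\Tr\Im B_0=1-\eta/y$, the last diagonal entry of $G_k$ equals $-y^{-1}(\beta^{-1}+\zeta)^{-1}$, and
\begin{equation}\label{W}
W_k:=\Im(\beta^{-1}+\zeta)=1+\Im\zeta=\eta/y+\bx^*(\Im B)\bx>0 .
\end{equation}
The Schur complement formula and \eqref{res} give
\[
\langle\ba_k,G_k\ba_k\rangle=\langle\ba_{k-1},G_k'\ba_{k-1}\rangle-\frac U{\beta^{-1}+\zeta},\qquad
\langle\ba_{k-1},(G_k'-G_{k-1})\ba_{k-1}\rangle=\beta\br^*(1-\beta B_{k-1})\bp .
\]
Also $\beta\E_kU=-m|v_k|^2+\beta\br^*\bp$. Expanding the fraction to second order, we obtain the exact identity
\begin{equation}\label{step}
f_k-f_{k-1}=-\beta(U-\E_kU)+\beta^2U\zeta-\frac{\beta^2U\zeta^2}{\beta^{-1}+\zeta}-\beta^2\br^*B_{k-1}\bp .
\end{equation}

\subsection{The averaged estimate}

Let $C_2\ge1$ be a constant to be chosen, and assume $K\ge(C_2\ell)^2$. Let $\A_k$ be the event that
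\[
|\delta_j|\le C_2\ell/K_j\quad\text{and}\quad W_j\ge1/100\qquad\text{for all }1\le j\le k,
\]
and that $\mathcal E$ holds if $k\ge k_0$. These events decrease and do not depend on $\ba$, and $\A_k$ is determined by the first $k$ columns.

On $\A_{k-1}$, Lemma \ref{ward} applies to $G_{k-1}$ and $G_k'$, and $|\delta_{k-1}|\le K_k^{-1/2}$. So $\Tr\Im B_{k-1}\le2$ and $\|B_{k-1}\|_{\HS}^2\le4/K_k$. Since $B-B_{k-1}=\beta B_{k-1}B$, we get on $\A_{k-1}$
\begin{equation}\label{apriori}
\|B\|_{\HS}^2\le\frac C{K_k},\qquad|\delta'-\delta_{k-1}|\le\frac C{K_k},\qquad|\delta'|\le2K_k^{-1/2},\qquad\E_k|\zeta|^2\le\frac C{K_k}.
\end{equation}
The constants here and in the next proof do not depend on $C_2$.

\begin{lem}\label{trace}
If $C_2=C_2(C_0,D)$ is large enough, then $\PP(\A_N^c)\le Cn^{-D}$.
\end{lem}

\begin{proof}
We work on $\A_{k-1}$. Sum \eqref{step} over $\ba=T^*\be_i$, $1\le i\le M$. This gives the same formula for $\delta_k-\delta_{k-1}$, with $U=\bx^*B^2\bx$ and with last term $-\beta^2\Tr BB_{k-1}B=O(|\beta|^2K_k^{-2})$. By Lemma \ref{ward} and \eqref{W},
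\begin{equation}\label{jump}
|U|\le\|B\bx\|\,\|B^*\bx\|\le2W_k/K_k\le2|\beta^{-1}+\zeta|/K_k .
\end{equation}
So the third term in \eqref{step} has mean $O(|\beta|^2K_k^{-2})$. Since $\|B^2\|_{\HS}\le CK_k^{-3/2}$, \eqref{basic} gives $\E_kU\zeta=\delta'\Tr B^2+O(K_k^{-2})$. Moreover $|\Tr B^2|\le\|B\|_{\HS}^2\le\vartheta_k(1+|\delta'|)/K_k$. With \eqref{apriori} this yields
\begin{equation}\label{drift0}
|\E_k\delta_k|\le\Big(1+\frac{\vartheta_k|\beta|^2}{K_k}\Big)|\delta_{k-1}|+\frac{C|\beta|^2}{K_k^2}.
\end{equation}
Next,
\[
\delta_k-\delta'=-\frac U{\beta^{-1}+\zeta}=-\beta U+\frac{\beta\zeta U}{\beta^{-1}+\zeta}.
\]
By \eqref{jump} and \eqref{basic}, it follows that
\begin{equation}\label{var0}
|\delta_k-\E_k\delta_k|\le4/K_k,\qquad \E_k|\delta_k-\E_k\delta_k|^2\le C|\beta|^2K_k^{-3}.
\end{equation}

Put $\omega_k=K\prod_{j=k+1}^N(1+\vartheta_j|\beta|^2/K_j)$. Since $1+|\beta|^2/K_j=K_{j-1}/K_j$ and $K_0\le2K_{k_0}$, we have $K_k\le\omega_k\le2K_k$. Let $\varphi(z)=\exp\sqrt{1+|z|^2}$ on $\C$. Its logarithm is $1$-Lipschitz and its Hessian has norm at most $2\varphi$. Taylor expansion at $\omega_k\E_k\delta_k$, together with \eqref{drift0} and \eqref{var0}, gives
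\[
\E_k\varphi(\omega_k\delta_k)\le e^{C|\beta|^2/K_k}\varphi(\omega_{k-1}\delta_{k-1})\qquad\text{on }\A_{k-1}.
\]
As $K_k\ge(N-k+1)|\beta|^2$, we have $\sum_k|\beta|^2/K_k\le1+\log N$. By iteration, $\E\mathbf 1_{\A_{k-1}}\varphi(\omega_k\delta_k)\le n^C$. Markov's inequality gives $\PP(\A_{k-1},\,|\delta_k|>C_2\ell/K_k)\le n^{C-C_2}$.

Finally, if $\eta/y\ge1/4$, then $W_k\ge1/4$. Otherwise $1/2\le\Tr\Im B\le2$ on $\A_{k-1}$, and Lemma \ref{four} gives $\PP(\A_{k-1},\,W_k<1/100)\le Ce^{-cK}$. Sum these bounds over $k$ and add $\PP(\mathcal E^c)$.
\end{proof}

\subsection{The anisotropic estimate}

Fix $C_2$ as in Lemma \ref{trace}. Rescale $\ba\ne0$ so that $\Im f_0=1$. Let $d_k$ be $\mathbf 1_{\A_{k-1}}$ times the right side of \eqref{step}, with the third term multiplied by $\mathbf 1(W_k\ge1/100)$. Put $Z_k=d_1+\dots+d_k$. Then
\begin{equation}\label{Zf}
Z_k=f_k-f_0\qquad\text{on }\A_k .
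\end{equation}
Define
\[
\Psi(z)=\sqrt{1+|z|^2}-1,\qquad \alpha_k=|v_k|\sqrt{\Im m}=\frac{|\beta v_k|}{\sqrt y},\qquad \gamma_k=\frac{\alpha_k^2}{K_k}+\frac{|\beta|^2}{K_k^2}.
\]
We have $\sum_k\alpha_k^2\le\Im f_0=1$ and $|\beta|^2K_j^{-2}\le2(K_j^{-1}-K_{j-1}^{-1})$. Therefore
\begin{equation}\label{sums}
\sum_{j\le k}\gamma_j\le\frac3{K_k},\qquad\sum_{j\le k}\frac{\alpha_j|\beta|}{K_j}\le\Big(\frac2{K_k}\Big)^{1/2}.
\end{equation}
At step $k$, let $J=1+\Psi(Z_{k-1})$, and let $\varsigma_i=\E x_i|x_i|^2$, where $x_i$ are the coordinates of $\bx_k$. The third moments enter through
\[
\mathcal T_k=\mathbf 1_{\A_{k-1}}\frac{\beta^2}{\sqrt y}\sum_iB_{ii}\big(v_k\varsigma_i\bar r_i+\bar v_k\bar\varsigma_ip_i\big).
\]

\begin{lem}\label{one}
We have
\[
|\E_kd_k+\mathcal T_k|\le C\ell J\gamma_k,\qquad|\mathcal T_k|\le C\sqrt J\,\frac{\alpha_k|\beta|}{K_k},\qquad
\E_k\min\{|d_k|^2/J,\,|d_k|\}\le CJ\gamma_k .
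\]
\end{lem}

\begin{proof}
We may work on $\A_{k-1}$. By \eqref{res},
\begin{equation}\label{pr}
\bp=(1+\beta B)TG_{k-1}\ba_{k-1},\qquad \br=(1+\bar\beta B^*)TG_{k-1}^*\ba_{k-1}.
\end{equation}
Since $\Im\langle\ba_{k-1},G_{k-1}\ba_{k-1}\rangle\le\Im f_{k-1}\le2J$, Lemma \ref{ward} gives $\|\bp\|^2+\|\br\|^2\le CJ/K_k$. The bound on $\mathcal T_k$ follows from \eqref{apriori} and the Cauchy--Schwarz inequality.

Put $V=|\bx^*\bp|^2+|\br^*\bx|^2$, so that $|\beta^2U|\le2\alpha_k^2+|\beta|^2V$. Put also
\[
S=\alpha_k\sqrt V+\alpha_k^2|\zeta|+|\beta|\Big(V+\frac J{K_k}\Big),\qquad R=\big(\alpha_k^2+|\beta|^2V\big)\frac{|\zeta|^2}{1+W_k}.
\]
We have $\zeta=(\bx^*B\bx-\Tr B)+\delta'$. So \eqref{basic}, \eqref{apriori} and \eqref{four1} give
\[
\E_kS^2\le CJ^2\gamma_k,\qquad \E_kR\le CJ\gamma_k .
\]
Since $W_k\le1+|\zeta|$, we have $|\zeta|\le1+3|\zeta|^2/(1+W_k)$. Thus the second term of $d_k$ is $O(S+R)$. The third term is $O(R)$, and the other two are $O(S)$. Hence
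\begin{equation}\label{SR}
|d_k|\le C(S+R).
\end{equation}
This implies $\min\{|d_k|^2/J,|d_k|\}\le C(S^2/J+R)$, and the last claim follows.

For the first claim, note that $\E_kd_k=\beta^2\E_kU\zeta+O(J\gamma_k)$. Since $|\delta'|\le C\ell/K_k$, we have $|\beta^2\delta'\E_kU|\le C\ell J\gamma_k$. In $\beta^2\E_kU(\bx^*B\bx-\Tr B)$, the constant part of $U$ contributes $0$ and the linear part contributes $-\mathcal T_k$. With $\varpi_i=\E x_i^2$, the quadratic part contributes $\beta^2$ times
\[
\br^*B\bp+\sum_{i,j}p_i\bar\varpi_iB_{ij}\varpi_j\bar r_j+\sum_i\big(\E|x_i|^4-2-|\varpi_i|^2\big)p_i\bar r_iB_{ii}.
\]
This expression is $O(\|B\|\|\bp\|\|\br\|)=O(JK_k^{-2})$.
\end{proof}

\begin{lem}\label{fluct}
For all $k$, we have $\E\Psi(Z_k)\le C\ell/K_k$ and $\E|Z_k|\le C(\ell/K_k)^{1/2}$.
\end{lem}

\begin{proof}
The square root is concave and $\Psi$ is $1$-Lipschitz, so
\[
\Psi(Z_k)\le\Psi(Z_{k-1})+J^{-1}\Re(\bar Z_{k-1}d_k)+2\min\{|d_k|^2/J,\,|d_k|\}.
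\]
Also $|Z_{k-1}|\le J$ and $|Z_{k-1}|^2\le2J\Psi(Z_{k-1})$. Lemma \ref{one} now gives
\[
\E_k\Psi(Z_k)\le\Psi(Z_{k-1})+C\ell J\gamma_k+C\frac{\alpha_k|\beta|}{K_k}\sqrt{\Psi(Z_{k-1})}.
\]
In particular $\psi_k=\max_{j\le k}\E\Psi(Z_j)$ is finite. Summing and using \eqref{sums}, we find
\[
\psi_k\le C\ell K_k^{-1}(1+\psi_k)+C(\psi_k/K_k)^{1/2}.
\]
As $K_k\ge\ell^2$ and $n$ is large, this forces $\psi_k\le C\ell/K_k$. The second bound follows from $|z|\le\Psi(z)+\sqrt{2\Psi(z)}$.
\end{proof}

\begin{proof}[Proof of \eqref{L2}]
On $\A_N$ we have $\eta(g-g_c)=hZ_N$, and $\eta|g-g_c|\le2$ always. From $|z|\le\Psi(z)+\sqrt{2\Psi(z)}$ we get $(h|z|-t)_+\le h(1+h/t)\Psi(z)$. Apply Lemmas \ref{trace} and \ref{fluct}.
\end{proof}

\subsection{The expectation}

We need one consequence of polarization. Let $\ba=(0,\bv)$ be normalized as above, and let $\bb\in\C^M$ be a deterministic unit vector. Since $\Pi$ is block diagonal and $\|B_0\|\le2/K_0$, each of the vectors $\ba+\ii^j\sqrt{K_0}\,T^*\bb$, $0\le j\le3$, has $1\le\Im f_0\le3$. Let $Z^{(j)}$ be their normalized processes. By \eqref{Zf} and the polarization identity, on $\A_k$,
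\begin{equation}\label{polar}
|\bb^*TG_k\ba_k|+|\bb^*TG_k^*\ba_k|\le CK_0^{-1/2}\sum_{j=0}^3|Z_k^{(j)}| .
\end{equation}

\begin{proof}[Proof of \eqref{L1}]
We claim that if $\bu=0$ or $\bv=0$, then
\begin{equation}\label{third}
\E|\mathcal T_k|\le C\ell\gamma_k .
\end{equation}
Given this, Lemmas \ref{one} and \ref{fluct} and \eqref{sums} yield $|\E Z_N|\le C\ell/K$. Since $|z|\le1+\Psi(z)$, we also have $\E|Z_N|\mathbf 1_{\A_N^c}\le Cn^{-D}+C\ell/K$. As $\eta(g-g_c)=hZ_N$ on $\A_N$ and $\eta|g-g_c|\le2$ elsewhere, \eqref{L1} follows.

If $\bv=0$, then $\mathcal T_k=0$. So let $\bu=0$. We first show that
\begin{equation}\label{diag}
\E\mathbf 1_{\A_k}\sum_i|(B_k-B_0)_{ii}|^2\le C\ell K_k^{-2}.
\end{equation}
Let $\rho_i=\Im(B_0)_{ii}$, and let $Z^i$ be the normalized process of the vector $T^*\be_i$. On $\A_k$ we have $(B_k-B_0)_{ii}=\rho_iZ_k^i$, and $\rho_i(1+|Z_k^i|)\le6/K_k$ by Lemma \ref{ward}. Since $|z|^2\le2(1+|z|)\Psi(z)$,
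\[
|(B_k-B_0)_{ii}|^2\le12\rho_i\Psi(Z_k^i)/K_k .
\]
As $\sum_i\rho_i\le1$, Lemma \ref{fluct} gives \eqref{diag}.

Now consider $\mathbf 1_{\A_{k-1}}\sum_i\bar\varsigma_iB_{ii}p_i$, and recall that $\E J\le C$. Replace $B$ by $B_{k-1}$ and $\bp$ by $TG_{k-1}\ba_{k-1}$. By \eqref{res} and \eqref{pr}, the error is $O(\sqrt JK_k^{-2})$. Next replace $(B_{k-1})_{ii}$ by $(B_0)_{ii}$. By \eqref{diag} and the Cauchy--Schwarz inequality, the error is $O(\sqrt\ell K_k^{-3/2})$ in $L^1$. What remains is the inner product of $TG_{k-1}\ba_{k-1}$ with a deterministic vector of norm at most $C\|B_0\|_{\HS}\le CK_0^{-1/2}$. By \eqref{polar} and Lemma \ref{fluct}, it is also $O(\sqrt\ell K_k^{-3/2})$ in $L^1$.

The sum involving $\br$ is bounded in the same way, with $G_{k-1}^*$ in place of $G_{k-1}$. Hence $\E|\mathcal T_k|\le C\sqrt\ell\,\alpha_k|\beta|K_k^{-3/2}\le C\sqrt\ell\,\gamma_k$, which proves \eqref{third}.
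\end{proof}

\subsection{The high probability estimate}

\begin{proof}[Proof of \eqref{L3}]
Put $L=\sqrt Nq$ and $\Lambda=K^{-1/2}+L^2/K$. Then $\Lambda\le2LK^{-1/2}\le2n^{-\epsilon/2}$. In this proof, $\xi\prec\xi'$ means that $\PP(\Omega_q,\,|\xi|>n^{\epsilon'}\xi')\le C_{\epsilon',D'}n^{-D'}$ for all $\epsilon',D'>0$, uniformly in $k$ and the test vectors. Let $I_k$ be the indicator of $\A_{k-1}\cap\{\max_{j<k}|Z_j|\le1\}$. We claim that for deterministic $\lambda\in[K^{-1/2},2n^{-\epsilon/2}]$,
\begin{equation}\label{impl}
\max_kI_k|d_k|\prec\lambda\quad\Longrightarrow\quad\max_k|Z_k|\prec\lambda .
\end{equation}
To see this, let $\lambda'=n^{\epsilon'}\lambda$ with $0<\epsilon'<\epsilon/4$, and let $\tilde d_k=I_kd_k\mathbf 1(|d_k|\le\lambda')$. When $|d_k|>\lambda'$, we have $|d_k|\le\min\{|d_k|^2,|d_k|\}/\lambda'$. So Lemma \ref{one} and \eqref{sums} give the deterministic bounds
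\[
\sum_k\E_k|\tilde d_k|^2\le\frac CK\le C\lambda'^2,\qquad
\sum_k|\E_k\tilde d_k|\le C\Big(\frac\ell K+K^{-1/2}+\frac1{\lambda'K}\Big)\le C\lambda' .
\]
By Freedman's inequality \cite{Fr}, all partial sums of the $\tilde d_k$ have modulus at most $C_{D'}\ell\lambda'<1$, outside an event of probability $Cn^{-D'}$. If in addition $I_k|d_k|\le\lambda'$ for all $k$, then these partial sums equal the $Z_k$, by induction on $k$. This proves \eqref{impl}.

Lemma \ref{LD}, applied conditionally on the earlier columns, gives $I_k\zeta\prec\Lambda$ and
\begin{equation}\label{Vb}
I_k\sqrt V\prec K^{-1/2}+LI_k\big(\|\bp\|_\infty+\|\br\|_\infty\big)\le CLK^{-1/2}.
\end{equation}
When $|\zeta|\le1$ we have $R\le S$. Hence \eqref{SR} gives
\begin{equation}\label{db}
I_k|d_k|\prec\alpha_kI_k\sqrt V+\Lambda .
\end{equation}
By \eqref{impl}, we conclude that $\max_k|Z_k|\prec LK^{-1/2}$ for every $\ba$.

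If $\bv=0$, then $\alpha_k=0$, and \eqref{impl} and \eqref{db} give $Z_N\prec\Lambda$. If $\bu=0$, insert the bound $LK^{-1/2}$ in \eqref{polar} with $\bb=\be_i$. With \eqref{pr}, this gives $I_k(\|\bp\|_\infty+\|\br\|_\infty)\prec L/K$. The first bound in \eqref{Vb} then gives $I_k\sqrt V\prec\Lambda$, and again $Z_N\prec\Lambda$. Since $\eta(g-g_c)=hZ_N$ on $\A_N$, Lemma \ref{trace} completes the proof.
\end{proof}

\appendix
\section{Proofs of the auxiliary lemmas}\label{app}

\subsection{Proof of Lemma \ref{param}}

Let $z\in\C_+$ and $t_i=m_{2c}\sigma_i/(1+m_{2c}\sigma_i)$. The imaginary part of the first equation in \eqref{MP} gives $\sum_i|t_i|^2\le N$. Hence
\begin{equation}\label{zm}
|1+zm_{2c}(z)|=\Big|\frac1N\sum_it_i\Big|\le\sqrt{M/N},
\end{equation}
and this extends to real $z\ne0$ by continuity.

(i) Positivity of $\mathbf F_{1c}$ gives $dF_{1c,\bu}\le d\nu_0$ and $\sigma_M\nu_0\le\nu_1\le\sigma_1\nu_0$. Since $\nu_0$ has mass $M$, the bounds on $\theta$ follow, as does $\varkappa\le\sigma_1/\sigma_M$. By \eqref{ratio} and \eqref{zm}, $x\,d\nu_0\le(1+\sqrt{M/N})^2d\nu_1$. This gives the other upper bound on $\varkappa$. For a top eigenvector $\bu$ of $\Sigma$, the law $F_{1c,\bu}$ has mean $\sigma_1$. So $\nu_0$ charges $[\sigma_1,\infty)$, where $s=\sigma_1$, and therefore $\varkappa\ge1$.

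(ii) The measure $\mathbf F_{1c}$ is diagonal in an eigenbasis of $\Sigma$, and equal eigenvalues give equal diagonal entries. Thus $dF_{1c,\bu}$ is a convex combination of measures that are each at most $d\nu_0/r$.

(iii) On $(0,\infty)$, use \eqref{ratio} and \eqref{zm}. There is an atom at $0$ only if $M>N$. In that case \eqref{nu} gives $\nu_0(\{0\})=M-N\in[\tau M,N/\tau]$ and $\nu_1(\{0\})=N/m_{2c}(0)\ge\tau N$. Both required inequalities then hold at $0$. \qed

\subsection{Proof of Lemma \ref{four}}

The hypotheses give $\|P\|\le\|B\|\le2/K$, $\|B\|_{\HS}^2\le4/K$, $P_{ii}\le1$ and $|B_{ii}|^2\le2P_{ii}/K$. Assume $\|\bp\|=1$. Write $\bx=\bx'+\bx''$, where $x_i'$ is $x_i\mathbf 1(P_{ii}|x_i|^2\le1)$ minus its mean. Both parts are centered and have bounded fourth moments, and
\[
P_{ii}|x_i'|^2\le4,\qquad \E|x_i''|^2+\big|\E|x_i'|^2-1\big|\le CP_{ii}.
\]
We have $\bx^*B\bx=\bx'^*B\bx'+\bx''^*B\bx+\bx'^*B\bx''$. Moreover $\|B\bx\|^2\le2\bx^*P\bx/K$ and $\|B^*\bx'\|^2\le2\bx'^*P\bx'/K$. Therefore
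\begin{equation}\label{split}
\frac{|\bx^*B\bx-\Tr B|^2}{1+\bx^*P\bx}\le3|\bx'^*B\bx'-\Tr B|^2+\frac6K\|\bx''\|^2\big(1+\bx'^*P\bx'\big).
\end{equation}
We multiply by $|\bx^*\bp|^2$ and bound the expectations of the two terms.

In the second term, write $\|\bx''\|^2=\sum_i|x_i''|^2$. Let a subscript $(i)$ mean that the $i$-th coordinate is set to zero. Then
\[
\bx'^*P\bx'\le8+2\bx_{(i)}'^*P\bx_{(i)}',\qquad|\bx^*\bp|^2\le2|p_ix_i|^2+2|\bx_{(i)}^*\bp|^2 .
\]
The two variables with subscript $(i)$ are independent of $x_i$ and bounded in $L^2$. So the $i$-th summand contributes at most $C(|p_i|^2+P_{ii})/K$, and the total is at most $C/K$.

In the first term, write
\[
\bx'^*B\bx'-\Tr B=\sum_iB_{ii}\big(\E|x_i'|^2-1\big)+\sum_{i\ne j}\bar x_i'B_{ij}x_j'+\sum_i\chi_i,\qquad\chi_i=B_{ii}\big(|x_i'|^2-\E|x_i'|^2\big).
\]
The first sum is $O(1/K)$. The second has $L^4$ norm at most $C\|B\|_{\HS}$, by two applications of the Burkholder and Minkowski inequalities to each triangular half. By \eqref{basic}, these two sums contribute at most $C/K$. For the third, expansion and independence give
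\[
\E|\bx^*\bp|^2\Big|\sum_i\chi_i\Big|^2\le\sum_i|p_i|^2\,\E|x_i\chi_i|^2+3\sum_i\E|\chi_i|^2 .
\]
The last sum is at most $C\|B\|_{\HS}^2$. Also $|B_{ii}|^2|x_i'|^4\le8|x_i'|^2/K$, so $\E|x_i\chi_i|^2\le C/K$. This proves \eqref{four1}.

The last assertion is a small-ball estimate of a known type \cite{RV}; we include a proof. Let $\xi$ be the difference of two independent copies of $\bx$. Then
\[
\PP(\bx^*P\bx<1/100)^2\le\PP(\|P^{1/2}\xi\|<1/5).
\]
Choose $L_0=L_0(C_0)$ such that $\E|\xi_i|^2\mathbf 1(|\xi_i|\le L_0)\ge1$ for all $i$. The sum $\sum_iP_{ii}|\xi_i|^2\mathbf 1(|\xi_i|\le L_0)$ has mean at least $1/2$ and independent terms in $[0,2L_0^2/K]$. By Chernoff's bound it is at least $1/4$, outside an event of probability $e^{-cK}$.

Multiply the $\xi_i$ by independent symmetric signs, which does not change the law of $\xi$. Condition on a $\xi$ for which the sum is at least $1/4$, and on the signs with $|\xi_i|>L_0$. The norm $\|P^{1/2}\xi\|$ is then a convex function of the remaining signs. Its Lipschitz constant is at most $L_0\sqrt{2/K}$ and its $L^2$ norm is at least $1/2$. By Talagrand's convex concentration inequality \cite{Ta}, it is less than $1/5$ with probability at most $Ce^{-cK}$. \qed

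\subsection{Proof of Lemma \ref{lower}}

We use the small-ball method of Koltchinskii and Mendelson \cite{KM}, and may assume $N\ge2$. For a small constant $c_1$, let
\[
\mathcal S=\{\phi\in\C^M:\ \|\Sigma^{1/2}\phi\|=1,\ \bar\sigma\|\phi\|^2\le c_1\}.
\]
Let $\psi(t)=\min\{|\Re t|,1\}+\min\{|\Im t|,1\}$ and $A(\phi)=k_0^{-1}\sum_{j\le k_0}\psi(\bx_j^*\Sigma^{1/2}\phi)$. By \eqref{basic} and the Paley--Zygmund inequality, $\E A(\phi)\ge c_2$ on $\mathcal S$, where $c_2=c_2(C_0)>0$. Symmetrization and the contraction principle \cite{LT} give, with independent symmetric signs,
\[
\E\sup_{\mathcal S}|A-\E A|\le\frac C{k_0}\sqrt{\frac{c_1}{\bar\sigma}}\ \E\Big\|\sum_{j\le k_0}\pm\Sigma^{1/2}\bx_j\Big\|\le C\sqrt{\frac{c_1N}{k_0}}\le\frac{c_2}4
\]
if $c_1$ is small enough. By the bounded differences inequality, $A\ge c_2/2$ on all of $\mathcal S$ with probability at least $1-e^{-cN}$. Since $\psi(t)\le\sqrt2|t|$, on that event $\|Y_{k_0}^*\phi\|^2\ge c$ for all $\phi\in\mathcal S$. Every other $\phi$ with $\|\Sigma^{1/2}\phi\|=1$ satisfies $\bar\sigma\|\phi\|^2>c_1$. \qed

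\subsection{Proof of Lemma \ref{LD}}

We may increase $L$ by a constant factor. Let $\pi_i=\PP(|x_i|>L)$. If $\sum_i\pi_i>D\ell$, then $\PP(\|\bx\|_\infty\le L)\le n^{-D}$ and there is nothing to prove. Otherwise put $b_i=\E x_i\mathbf 1(|x_i|\le L)$ and $x_i'=x_i\mathbf 1(|x_i|\le L)-b_i$, so that $\bx=\bx'+\bb$ when $\|\bx\|_\infty\le L$. By the Cauchy--Schwarz inequality, $|b_i|^2\le\pi_i$ and $|\E|x_i'|^2-1|\le C\sqrt{\pi_i}$. Hence
\[
\|\bb\|^2\le D\ell,\qquad|\E\bx'^*B\bx'-\Tr B|\le C\sqrt\ell\,\|B\|_{\HS},
\]
and $\E|x_i'|^2\ge1/2$ when $L$ is large.

Bernstein's inequality gives $|\bx'^*\bp|\le C\ell(\|\bp\|+L\|\bp\|_\infty)$ outside an event of probability $Cn^{-D}$. This proves the first bound. Applied to $B\bb$ and $B^*\bb$, it also bounds the terms of $\bx^*B\bx$ that involve $\bb$ by $C\ell^2L\|B\|$. Finally, we apply the quadratic form inequality \cite[Lemma B.26]{BS} after normalizing the variances of $\bx'$. For each fixed $p\ge2$ it gives
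\[
\E|\bx'^*B\bx'-\E\bx'^*B\bx'|^p\le C_p\big(\|B\|_{\HS}^p+ML^{2p}\|B\|^p\big).
\]
Markov's inequality with $p$ large completes the proof. \qed

\end{document}
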